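# Bounding the k-family-wise error rate for a fixed resample: a correction and two short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of De Bie and Shawe-Taylor states that, for most samples of data transformations, resampled thresholds control the k-family-wise error rate (k-FWER) uniformly in k and in the data distribution. We show that this theorem is false as printed, already for a single sign-flip test, so it cannot be proved at full strength. We give short, self-contained proofs of two corrected versions, for thresholds taken from a nested family fixed in advance. If one member of the family serves all data sets, the printed conclusion holds unchanged. If the member is chosen from the data, the conclusion holds for each distribution separately, with $\delta/e$ in place of $\delta$ in the bound. Counterexamples account for these changes, and show that $e$ is the best universal constant.

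## 1 Introduction

When thousands of genes are tested for association with a tissue label, a few false rejections are usually acceptable. The k-FWER is the probability of making $k$ or more of them. A bound that is uniform in $k$ lets the analyst pick $k$ after seeing the data, and it also bounds the false discovery proportion (FDP).

Thresholds for this purpose are often computed from a random sample $G_m$ of label permutations. There are then two sources of randomness, the data and $G_m$. Theorem 5 of De Bie and Shawe-Taylor [2], their main result, separates the two. It asserts that, with probability $1-\delta$ over $G_m$, the probability of an error over the data is at most a binomial confidence bound.

That theorem is false in the generality stated (Example 1), so we necessarily fall short of proving it. We prove instead the following.

- Theorem 2 has the constant and the order of quantifiers of [2]. It covers thresholds that are invariant under the transformations and specified in advance, two properties which the argument of [2] uses tacitly. Its proof evaluates one binomial probability at one data point.
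- Theorem 3 covers thresholds tuned on the observed data. Its proof consists of sorting an orbit and applying Markov's inequality.

Neither proof uses a result from [2] or from the multiple testing literature.

## 2 Multiple hypothesis testing with resampled thresholds

A finite group $G$ acts on the data space $\mathcal X$, and $\Omega_0$ is a set of $G$-invariant distributions. The sample $G_m=(g_1,\dots,g_m)$ consists of independent uniform elements of $G$, independent of the data $X$. All functions are assumed measurable.

We are given pattern functions $\pi_\alpha:\mathcal X\to\mathbb R$, indexed by a finite set $A$, and a set $\mathcal K\subseteq\{1,\dots,|A|\}$. For an array of thresholds $s=(s_\alpha(k))$ and a set $B\subseteq A$, say that $x$ *crosses $s$ on $B$* if

$$\exists k\in\mathcal K:\quad \#\{\alpha\in B:\pi_\alpha(x)\ge s_\alpha(k)\}\ge k .$$

Fix an integer $0\le h<m$, written $\hat pm$ in [2]. A threshold function $\sigma(x)=(\sigma_\alpha(x,k))$ is *calibrated* if, for all $x$,

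$$\#\{i: g_ix\text{ crosses }\sigma(x)\text{ on }A\}\le h. \tag{1}$$

Let $\bar A\subseteq A$ index the false null hypotheses, and put $N=A\setminus\bar A$. We write $\mathcal D\in\Omega_0(\bar A)$ if the array $(\pi_\alpha(gX))_{\alpha\in N,\,g\in G}$ has the same law under $\mathcal D$ as under some $\mathcal D_0\in\Omega_0$. This formalises the invariance of the null genes assumed in Section 4 of [2]. The quantity to be bounded is

$$\mathrm{Err}_{\bar A,\mathcal D}(\sigma)=P_{X\sim\mathcal D}\big(X\text{ crosses }\sigma(X)\text{ on }N\big).$$

It is the probability, with $G_m$ held fixed, that for some $k\in\mathcal K$ the $k$th thresholds make at least $k$ false rejections.

**Definition 1.** *Let*

$$F(t)=\sum_{j=0}^h\binom mj t^j(1-t)^{m-j},\qquad \overline{\mathrm{Bin}}(m,h,\delta)=F^{-1}(\delta)\quad(0<\delta<1).$$

The inverse exists because $F(0)=1$, $F(1)=0$ and

$$F'(t)=-(m-h)\binom mh t^h(1-t)^{m-h-1}<0\qquad(0<t<1). \tag{2}$$

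In this notation, Theorem 5 of [2] makes the following claim. Let $h\ge1$, and choose any $\sigma$ that is non-increasing in $k$ and attains equality in (1). Then, with probability at least $1-\delta$ over $G_m$,

$$\forall\bar A\subseteq A,\ \forall\mathcal D\in\Omega_0(\bar A):\qquad \mathrm{Err}_{\bar A,\mathcal D}(\sigma)\le\overline{\mathrm{Bin}}(m,h,\delta). \tag{3}$$

## 3 Testing a single hypothesis

We begin with one test statistic, for which we need one fact about $F$.

**Lemma 1.** *The function $\log F$ is concave on $[0,1)$.*

*Proof.* By (2), $-F/F'$ is a positive combination of the decreasing functions $t^{j-h}(1-t)^{h-j+1}$, $0\le j\le h$. Hence $F'/F$ is decreasing. ∎

**Theorem 1.** *Let $T:\mathcal X\to[-\infty,\infty]$, $\mathcal D\in\Omega_0$ and $\delta\in(0,1)$. Call $x$ extreme if $\#\{i:T(g_ix)\ge T(x)\}\le h$, and let $R=P_{X\sim\mathcal D}(X\text{ is extreme})$. Then, with probability at least $1-\delta$ over $G_m$,*

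$$R\le\overline{\mathrm{Bin}}(m,h,\delta/e).$$

*Proof.* List the points $gx$, $g\in G$, in decreasing order of $T$, breaking ties by a fixed enumeration of $G$. For $0<t\le1$ let $x_t$ be entry number $\lceil t|G|\rceil$, and put $r(t)=P_{X\sim\mathcal D}(X_t\text{ is extreme})$. Then

$$R=\int_0^1r(t)\,dt,\qquad E_{G_m}\,r(t)\le F(t). \tag{4}$$

The equality holds because the integral is the average over $g\in G$ of $P(gX\text{ is extreme})$, and $\mathcal D$ is invariant. For the inequality, fix $x$. The points $g_ix_t$ are independent uniform draws from the list, so each satisfies $T(g_ix_t)\ge T(x_t)$ with probability at least $t$. Thus $x_t$ is extreme with probability at most $F(t)$, and we average over $x$.

Put $b=F^{-1}(\delta/e)$, $\mu=-F'(b)/F(b)>0$ and $c=b-1/\mu$. By Lemma 1, $\log F$ lies below its tangent at $b$, that is,

$$F(t)\le\delta e^{-\mu(t-c)}\qquad(0\le t\le1).$$

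Taking $t=0$ shows that $c>0$. Since $r\le1$, the event $R>b$ forces $\int_c^1r(t)\,dt>b-c=1/\mu$. Markov's inequality and (4) give

$$P_{G_m}(R>b)\le\mu\int_c^1F(t)\,dt\le\delta. \qquad ∎$$

*Remark 1.* The factor $e$ costs little. Hoeffding's inequality, $F(t)\le e^{-2m(t-h/m)^2}$ for $t\ge h/m$, gives

$$\overline{\mathrm{Bin}}(m,h,\delta/e)\le \frac hm+\sqrt{\frac{1+\ln(1/\delta)}{2m}}.$$

## 4 Controlling the k-FWER uniformly

With several hypotheses, the shape of the thresholds has to be restricted (Example 2).

**Definition 2.** *A nested family consists of threshold functions $s^\lambda$, indexed by a closed set $\Lambda\subseteq\mathbb R$ and fixed before $G_m$ is drawn. Each $s^\lambda_\alpha(x,k)$ is continuous and non-decreasing in $\lambda$, and $s^\lambda(gx)=s^\lambda(x)$ for all $g\in G$.*

A single invariant threshold function is such a family. In the usual examples the thresholds do not depend on $x$, as in $s^\lambda_\alpha(k)=\lambda+a_\alpha(k)$ with given offsets $a_\alpha(k)$. When they do depend on $x$, we include the values $s^\lambda(X)$ in the array whose law defines $\Omega_0(\bar A)$.

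Write $C_B(\lambda)=\{x:x\text{ crosses }s^\lambda(x)\text{ on }B\}$. These sets grow with $B$ and shrink as $\lambda$ grows. By invariance, $gx$ crosses $s^\lambda(x)$ on $B$ exactly when $gx\in C_B(\lambda)$.

We first obtain the conclusion of [2] unchanged. This proof does not use Section 3.

**Theorem 2.** *Fix a nested family and $\delta\in(0,1)$. With probability at least $1-\delta$ over $G_m$, every calibrated member $\sigma=s^\lambda$ of the family satisfies (3).*

*Proof.* Let $b=F^{-1}(\delta)$. Call $\lambda$ bad if $s^\lambda$ violates (3), a property that does not involve $G_m$. If $\lambda$ is bad, then for some $N$ and some invariant $\mathcal D_0$,

$$b<P_{X\sim\mathcal D_0}\big(X\in C_N(\lambda)\big)\le E_{X\sim\mathcal D_0}\,\frac{\#\{g:gX\in C_A(\lambda)\}}{|G|}.$$

Fix an $x$ at which the last fraction exceeds $b$. At this $x$ the count in (1) is binomial with success probability above $b$. Hence $s^\lambda$ is calibrated with probability at most $F(b)=\delta$.

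The events "$s^\lambda$ is calibrated" are nested subsets of the finite set $G^m$. Their union over all bad $\lambda$ is therefore empty or equal to one of them, and so has probability at most $\delta$. ∎

In Theorem 2 the index $\lambda$ may depend on $G_m$, but it must serve all data sets, which is a demanding requirement. In practice one lowers $\lambda$ as far as (1) permits for the data at hand. The next theorem covers that procedure.

**Theorem 3.** *Fix a nested family, $\delta\in(0,1)$, $\bar A\subseteq A$ and $\mathcal D\in\Omega_0(\bar A)$. With probability at least $1-\delta$ over $G_m$, every calibrated threshold function of the form $\sigma(x)=s^{\lambda(x)}(x)$ satisfies*

$$\mathrm{Err}_{\bar A,\mathcal D}(\sigma)\le\overline{\mathrm{Bin}}(m,h,\delta/e).$$

*Proof.* Let $T(x)=\sup\{\lambda\in\Lambda:x\in C_N(\lambda)\}$, with $\sup\emptyset=-\infty$. The set in braces is closed, because $A$ is finite and the thresholds are continuous in $\lambda$. So for $\lambda\in\Lambda$ we have $x\in C_N(\lambda)$ if and only if $T(x)\ge\lambda$.

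Suppose that $x$ crosses $\sigma(x)$ on $N$, so that $T(x)\ge\lambda(x)$. Every $i$ with $T(g_ix)\ge T(x)$ then has $g_ix\in C_N(\lambda(x))\subseteq C_A(\lambda(x))$. By (1) there are at most $h$ such $i$, so $x$ is extreme for $T$.

The array $(T(gX))_{g\in G}$ has the same law under $\mathcal D$ as under some $\mathcal D_0\in\Omega_0$. Theorem 1, applied to $T$ and $\mathcal D_0$, finishes the proof. ∎

*Remark 2.* The choices $\mathcal K=\{1\}$ and $\mathcal K=\{k\}$ give bounds on the FWER and on a single k-FWER. They replace Theorems 3 and 4 of [2].

## 5 Bounding the false discovery proportion

The FDP bound of [2] follows from either theorem in the same way as there. Let $\sigma$ be non-increasing in $k$, and let $\#\mathrm{rej}(k)=\#\{\alpha:\pi_\alpha(X)\ge\sigma_\alpha(X,k)\}$.

Outside an event of probability $\mathrm{Err}_{\bar A,\mathcal D}(\sigma)$, each $l\in\mathcal K$ yields at least $\#\mathrm{rej}(l)-l+1$ true rejections. These remain rejected for every $k\ge l$. Hence, simultaneously for all $k\in\mathcal K$ with $\#\mathrm{rej}(k)>0$, the proportion of false rejections satisfies

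$$\mathrm{FDP}(k)\le1-\frac{\max_{l\in\mathcal K,\ l\le k}\big(\#\mathrm{rej}(l)-l+1\big)}{\#\mathrm{rej}(k)}.$$

## 6 Counterexamples

Throughout this section $\bar A=\emptyset$, $\mathcal K=\{1\}$, and $\Omega_0$ consists of all invariant distributions. In Examples 1–3 we fix any $1\le h<m$, and the thresholds attain equality in (1), as [2] requires.

**Example 1 (The printed theorem is false).** Let $\mathcal X$ consist of the vectors in $\mathbb R^n$ whose coordinates have absolute values $1,2,4,\dots,2^{n-1}$ in some order. Let $G=\{\pm1\}^n$ act by flipping signs, and take the single pattern function $\pi(x)=\sum_jx_j$.

With probability at least $1-m^22^{-n}-(1-2^{-m})^n$, which tends to 1 as $n\to\infty$, the $g_i$ are distinct and some coordinate $j$ is flipped by all of them. Fix such a $G_m$. For every $x$ the values $\pi(g_ix)$ are distinct, so thresholds attaining equality in (1) exist. Since $h\ge1$, all of them satisfy $\sigma(x)\le\max_i\pi(g_ix)$.

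Let $\mathcal D$ be uniform on an orbit with $|x_j|=2^{n-1}$. On this orbit $\pi(x)$ has the sign of $x_j$. Whenever $X_j>0$ we therefore have

$$\pi(X)>0>\max_i\pi(g_iX)\ge\sigma(X).$$

So the error probability is at least $1/2$ for *every* choice of thresholds permitted in [2]. Yet for $m=1000$, $h=10$ and $\delta=0.05$, the bound in (3) is below $0.05$.

This refutes Theorem 5 of [2], and also its Theorems 2–4. The thresholds come from the family $s^\lambda=\lambda$, so our Theorem 3 cannot be made uniform in $\mathcal D$.

**Example 2 (Unrestricted thresholds fail even for a fixed distribution).** Let $\mathcal X=G=A=\mathbb Z/n\mathbb Z$, with $G$ acting by translation and $\mathcal D$ uniform. Let $\pi_\alpha(x)$ be 1 if $x=\alpha$ and 0 otherwise. With probability tending to 1 as $n\to\infty$, the elements $0,g_1,\dots,g_m$ are distinct. Put $\sigma_\alpha(x,1)=1$ for $\alpha\in\{x,x+g_1,\dots,x+g_h\}$, and $\sigma_\alpha(x,1)=2$ otherwise. Equality holds in (1), and the error probability is 1.

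**Example 3 (The printed constant fails even for a fixed distribution and one test).** In the model of Example 1, let $\mathcal D$ be uniform on the orbit with $|x_1|>\dots>|x_n|$. On this orbit $\pi$ orders sign vectors lexicographically. When the $g_i$ are distinct, let $\sigma(x)$ exceed the $(h+1)$st largest $\pi(g_ix)$ by $1/2$. Then equality holds in (1), and $x$ is rejected exactly when it is extreme for $\pi$. Consider two disjoint events.

- At most $h$ of the $g_i$ fix the first coordinate. This has probability $F(1/2)$, and it makes every $x$ in the orbit with $x_1>0$ extreme.
- All the $g_i$ fix the first coordinate and flip the second. This has probability $4^{-m}$, and it makes every $x$ in the orbit with $x_2>0$ extreme.

Choose $F(1/2)<\delta<F(1/2)+4^{-m}$, so that $\overline{\mathrm{Bin}}(m,h,\delta)<1/2$. For large $n$, with probability greater than $\delta$, the $g_i$ are distinct and the error probability is at least $1/2$. These values of $\delta$ become arbitrarily small as $m$ grows with $h$ fixed.

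**Example 4 (No universal constant below $e$ works in Theorem 1).** Let $\mathcal D$ be uniform on $\mathcal X=[0,1]^G$, with $(gx)(v)=x(vg)$, $T(x)=x(\mathrm{id})$ and $h=0$. With probability tending to 1 as $|G|\to\infty$, the elements $\mathrm{id},g_1,\dots,g_m$ are distinct, and then $R=1/(m+1)$.

Now $F(1/(m+1))=(1+1/m)^{-m}\to1/e$. Given $1\le\kappa<e$, we can therefore choose $m$ and $\delta$ with $\kappa F(1/(m+1))<\delta<1$. Then $R>\overline{\mathrm{Bin}}(m,0,\delta/\kappa)$ with probability tending to 1. We do not claim that $e$ is optimal for each individual $h$ and $\delta$.

## 7 Discussion

The problem, the bound $\overline{\mathrm{Bin}}$ and the aim of separating the two sources of randomness come from [2]. Theorem 5 is stated there without a separate proof, as an extension of the argument for one test and for the FWER. That argument has three gaps:

- It applies a tail bound for a fixed coin to a threshold that depends on $G_m$.
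- It treats the resulting event as common to all $X$.
- It averages over $G$ as if $\sigma(gX)=\sigma(X)$.

In our Theorem 2, nesting deals with the first point, the choice of a single $x$ with the second, and Definition 2 with the third.

The closest correct results we know of build on the work of Meinshausen [7]. They are due to Blanchard, Neuvial and Roquain [1] and to Hemerik, Solari and Goeman [5, Theorem 6]. We take from them the use of nested families and the comparison with a statistic of the true nulls, an idea that goes back to Westfall and Young [11]. Their guarantees hold jointly over $X$ and $G_m$. A guarantee of that kind also follows from (4), since $E_{G_m}R\le\int_0^1F(t)\,dt=(h+1)/(m+1)$. Markov's inequality applied to this mean alone would give only $R\le(h+1)/((m+1)\delta)$, which is twenty times the mean bound at $\delta=0.05$. We know of no earlier proof of Theorem 1 or Theorem 3.

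Both [1] and [5] point out a gap in the analysis of [7], whose candidate thresholds are themselves computed from the resamples. The family used in the experiments of [2] is also of this kind, and our theorems do not cover it.

The remaining ingredients are classical. Averaging over an orbit is Hoeffding's argument [6]. Binomial tails for nested sets underlie the tolerance limits of Wilks [12] and the conditional validity theorem of Vovk [10]. There the reference sample is independent of the new observation, whereas the points $g_iX$ move with $X$. The tangent argument that produces the factor $e$ is due to Kemperman [9, p. 797]; see [3] for an account.

It is well known that a fixed set of transformations which is not a group can give an invalid test [4, 8]. Example 1 shows that almost every randomly drawn set can do so for some null distribution. The same papers restore validity for every fixed set, by changing the test to use a fresh random transformation with each data set.

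## 8 Conclusions

The uniform k-FWER bound of [2] is false as printed. For a nested family of thresholds it holds unchanged when one member serves all data sets. When the member is chosen from the data, it holds for each distribution at the price of replacing $\delta$ by $\delta/e$. We leave open the best constant for given $h$ and $\delta$.
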